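# Separating the limit set from other representations for multivariate extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many measures of extremal dependence can be read from the limit set $G$ of scaled sample clouds. We study how far this can be reversed. Call two random vectors with exponential margins *twins* if all their lower-dimensional marginal distributions coincide, and their tails agree up to a vanishing relative error on the regions used by multivariate and hidden regular variation, conditional extremes, and the representations with different scaling orders. Starting from a positive density described by a continuous gauge function, we define explicit sets $G^-\subseteq G\subseteq G^+$. Under a weak convexity condition on the projections of $G$, which cannot be omitted, every compact star-shaped set between the two is the limit set of a twin, and the sample clouds of a single twin accumulate at every compact set between them. No twin reaches beyond $G^+$, whilst $G^-$ can have volume zero. For gauge functions that depend on every argument on every open set, we also determine when all twins have a limit set. In two dimensions this happens exactly when the axis-parallel sections of $G$ are intervals, and in higher dimensions exactly when the gauge function is nondecreasing.

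## 1 Introduction

A random vector can be extreme in many ways, and each representation for multivariate extremes concentrates on some of them. Multivariate and hidden regular variation let the components grow at a common rate (Ledford and Tawn, 1996; Resnick, 2002). The conditional extremes model follows the vector as one component grows (Heffernan and Tawn, 2004). The angular dependence function $\lambda(\omega)$ of Wadsworth and Tawn (2013) and the coefficients $\tau_C(\delta)$ of Simpson et al. (2020) allow unequal rates.

Extending Nolde (2014), Nolde and Wadsworth (2022) showed how the exponents in these representations are obtained from the limit set $G$ of the scaled sample cloud in exponential margins. They also showed that limit sets of subvectors are projections of $G$. The limit set has since become an object of inference in its own right (Simpson and Tawn, 2024; Wadsworth and Campbell, 2024). All of these links begin by assuming that $G$ exists, and Nolde and Wadsworth close by pointing out that it might not. This raises the question of whether their implications can be improved to an equivalence. If every representation holds, must there be a limit set, and how much of it is then fixed?

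Some partial answers are available. Davis et al. (1988) derived a limit set from the joint survival function when its exponent is strictly increasing; see de Valk (2016) for the related tail large deviation principle. Taking existence for granted, Simpson and Tawn (2024) observed that $\lambda$, $\tau_1$ and $\tau_2$ trace the whole boundary of $G$ for three bivariate models, but not for the asymmetric logistic model. Closest to our work, Balkema et al. (2012) constructed distributions with the same multivariate regular variation limit and different limit sets. They did not require the other representations, or the multivariate margins, to be preserved.

Here we hold all of these fixed at once, including the limit measures, the slowly varying functions up to asymptotic equivalence, and the exact law of every proper subvector. We start from a positive density whose logarithm is approximated by a continuous gauge function $g$. When the projections of $G$ satisfy a weak form of convexity, we show that the sample cloud can be given any star-shaped limit between an inner set $G^-$ and an optimal outer set $G^+$. It can also be made to wander through all compact sets between them. The main difficulty is to move probability without disturbing any $(d-1)$-dimensional margin, since repairing one margin damages the others.

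For gauge functions without flat pieces, and with no convexity assumption, we then characterize when the representations force a limit set. They do so for every convex $G$ in two dimensions, but in higher dimensions only when $g$ is nondecreasing.

Section 2 gives the definitions, and Section 3 contains the results and their proofs. Examples follow in Section 4, and Section 5 discusses what remains open.

## 2 Background and definitions

### 2.1 Limit sets

Throughout, $d\ge2$, $D=\{1,\dots,d\}$, $|x|$ is the maximum norm and $Q=[0,1)^d$. Open sets and neighbourhoods are relative to $\mathbb R_+^d=[0,\infty)^d$. A set $F$ is star-shaped if $rF\subseteq F$ for $0\le r\le1$. Results of Nolde and Wadsworth (2022) are numbered as in the arXiv version.

Let $Y$ have standard exponential margins. With $t=\log n$, its sample cloud consists of $n$ independent copies of $Y/t$. A compact set $F$ is the *limit set* of $Y$ if the cloud converges to $F$ in probability in the Hausdorff distance, and a *cluster set* if this holds along a subsequence. The largest coordinate in the sample is asymptotic to $\log n$ in probability, so another scaling can give a nontrivial limit only if this one does. Convergence onto $F$, along the full sequence or a subsequence, follows from two conditions (Balkema et al., 2010; Nolde and Wadsworth, 2022, Proposition 1):

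- **(C1)** $n\mathbb P(Y\notin tU)\to0$ for every open $U\supseteq F$;
- **(C2)** $n\mathbb P(Y\in tU)\to\infty$ for every open $U$ that meets $F$.

By a *gauge function* we mean a continuous, 1-homogeneous $g$ on $\mathbb R_+^d$ with $\min\{g(x):x_j=1\}=1$ for each $j$. Then $|x|\le g(x)\le L|x|$ for some $L\ge1$. We put $G=\{g\le1\}$. Our reference vector $X$ has standard exponential margins and a density $f$ such that

$$\sup_{|x|\le t}|\log f(x)+g(x)|\quad\text{is finite for all }t,\text{ and is }o(t)\text{ as }t\to\infty. \tag{1}$$

This is the condition of Nolde and Wadsworth (2022, Proposition 2), together with local boundedness of $\log f$. It gives

$$\mathbb P\{g(X)\ge t\}\le e^{-t+o(t)},\qquad \mathbb P(X\in tx+Q)=e^{-tg(x)+o(t)}, \tag{2}$$

so $X$ has limit set $G$.

Every gauge function occurs in (1). Indeed, the density proportional to $e^{-g}$ has continuous positive marginal densities of the form $e^{-t+o(t)}$. The maps $T_j$ that make its margins exponential therefore satisfy $T_j(t)=t+o(t)$, with $\log T_j'$ continuous and $o(t)$. The transformed density satisfies (1).

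### 2.2 Representations and twins

For nonempty $C\subsetneq D$ and $a,b\ge0$, let

$$B_C(a,b)=\Big\{y\in\mathbb R_+^d:\ \min_{i\in C}y_i\ge a,\ \max_{i\notin C}y_i\le b\Big\}.$$

The representations we consider are as follows.

- Multivariate regular variation is vague convergence of $s\mathbb P(e^X/s\in\cdot)$ on $[0,\infty]^d\setminus\{0\}$. Hidden regular variation is the analogous convergence, with a smaller scaling, on a cone $\{\min_{i\in C}x_i>0\}$, $C\subseteq D$.
- The angular dependence function satisfies $\mathbb P(X>t\omega)=\ell(e^t;\omega)e^{-t\lambda(\omega)}$, with $\ell$ slowly varying.
- The coefficient $\tau_C(\delta)$ is such that $\mathbb P\{X\in B_C(t+u,\delta t+v)\}$ is regularly varying in $e^t$ with index $-1/\tau_C(\delta)$.
- A conditional extremes limit is a limit law for an affine normalization of $X_{-j}$ given $X_j=t$.

A set $B$ is an *upper set* if $x\in B$ and $y\ge x$ imply $y\in B$.

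**Definition 1.** A random vector $Y$ with density $\tilde f$ is a *twin* of $X$ if:

- **(T1)** $Y_A$ and $X_A$ have the same distribution for every $A\subsetneq D$;
- **(T2)** $\int_B|\tilde f-f|=o\{\mathbb P(X\in B)\}$ as $\inf_{x\in B}|x|\to\infty$, uniformly over nonempty Borel upper sets $B$;
- **(T3)** the same holds for $B=B_C(a,b)$ as $a\to\infty$, uniformly in $b\ge b_0$, for every $C$ and $b_0>0$;
- **(T4)** $e^t\int_{\{x_j=t\}}|\tilde f-f|\,dx_{-j}\to0$ as $t\to\infty$, for every $j$.

A twin inherits each representation that $X$ possesses. On any of the cones above, a relatively compact set lies in a relatively compact upper set, so (T2) preserves the scaling functions and limit measures. Conditions (T2) and (T3) preserve $\lambda$ and $\tau_C$, with asymptotically equal slowly varying functions. Condition (T4) says that the conditional laws merge in total variation, so the normalizations and limits for conditional extremes are unchanged.

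The definition asks for more than this. It covers all $\delta\in[0,\infty)$, and the far tail of every increasing function of the vector whose exceedance regions recede to infinity.

### 2.3 The outer and inner sets

For nonempty $C\subseteq D$, define the orthant

$$O_C(x)=\{y\in\mathbb R_+^d:\ y_i\ge x_i\text{ for }i\in C,\ y_i\le x_i\text{ for }i\notin C\},$$

and put

$$\kappa_C(x)=\min_{O_C(x)}g,\qquad \gamma_C(a,b)=\min_{B_C(a,b)}g,\qquad g_A(x_A)=\min\{g(y):y_A=x_A\}.$$

Propositions 4, 8 and 11 of Nolde and Wadsworth (2022) state that $X_A$ has limit set $G_A=\{g_A\le1\}$, the projection of $G$, and that $\lambda=\kappa_D$ and $\tau_C(\delta)=1/\gamma_C(1,\delta)$ when these coefficients exist. We collect this information in the function

$$g^+(x)=\max\Big\{\kappa_D(x),\ \max_C\gamma_C\big(\min_{i\in C}x_i,\max_{i\notin C}x_i\big),\ \max_A g_A(x_A)\Big\}, \tag{3}$$

where $C$ and $A$ range over the nonempty proper subsets of $D$.

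Each term in (3) is the minimum of $g$ over a product of intervals which contains $x$ and whose endpoints vary continuously with $x$. Hence $g^+$ is continuous and 1-homogeneous, with $|x|\le g^+(x)\le g(x)$. Define the *contact cone*, the *outer set* and the *inner set* by

$$Z=\{g=g^+\},\qquad G^+=\{g^+\le1\},\qquad G^-=G\cap Z=G^+\cap Z.$$

Both $G^-$ and $G^+$ are compact and star-shaped. The cone $Z$ contains every minimizer of $g$ on a fibre $\{y:y_A=x_A\}$, so in particular $G^-\ne\{0\}$.

We use two geometric conditions.

**Definition 2.** A set $H\subseteq\mathbb R^k$ is *orthant-convex* if every point outside $H$ is the vertex of a closed axis-parallel orthant that misses $H$. A gauge function has a *flat piece* if there is an open box on which it does not depend on one of its arguments.

Orthant-convexity is a form of the rectilinear convexity studied by Ottmann et al. (1984). Compact convex sets have the property, by separation, and so do their images under increasing homeomorphisms of the coordinates. It therefore holds for all projections of a convex $G$, and for the one-dimensional projections of any $G$.

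## 3 Limit sets of twins

### 3.1 The range of possible shapes

**Proposition 1.** *Let $X$ satisfy (1). For (i) and (ii), suppose also that $G_A$ is orthant-convex for every nonempty $A\subsetneq D$.*

*(i) Every compact star-shaped $F$ with $G^-\subseteq F\subseteq G^+$ is the limit set of a twin of $X$. If $F=\{\tilde g\le1\}$ for a gauge function $\tilde g$, the twin can be chosen to satisfy (1) with $\tilde g$.*

*(ii) There is a single twin of $X$ for which every compact $F$ with $G^-\subseteq F\subseteq G^+$ is a cluster set.*

*(iii) Every cluster set of every twin lies in $G^+$. If each minimum appearing in (3) is attained at a unique point, then every star-shaped cluster set of a twin that lies in $G$ contains $G^-$.*

The geometry is as follows. The probability of a region is carried by the points where $g$ is nearly smallest on it, and for the regions in Definition 1 these points lie close to $Z$. Away from $Z$ we may therefore replace $f$ by any function that stays a little below $e^{-g^+}$.

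This spoils the margins, and we repair them by adding a signed measure near $Z$. A change at $x$ has size below $e^{-g^+(x)}$, so it must be repaired at points $z$ where $g(z)$ is at most about $g^+(x)$. Otherwise the repair could overwhelm $f(z)$. Orthant-convexity keeps the successive repairs within this level set. We develop these steps in Section 3.2 and prove the proposition in Section 3.3.

### 3.2 Changing the density away from the contact cone

Fix a concave nondecreasing function $\varepsilon(t)=o(t)$ such that $\varepsilon(t)\ge\log(2+t)$ and

$$|\log f(x)+g(x)|\le\varepsilon(|x|),\qquad |q(x)-q(y)|\le\varepsilon(|x|)\quad\text{for }q\in\{g,g^+\},\ |x-y|\le2. \tag{4}$$

Such a function exists. By (1), homogeneity and uniform continuity on compact sets, the left-hand sides are locally bounded and $o(|x|)$, and we may take a least concave majorant. Concavity gives $\varepsilon\{K(1+t)\}=O\{\varepsilon(t)\}$ for each constant $K$. Now set

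$$\rho(t)=\{(1+t)\varepsilon(t)\}^{1/2},\qquad \bar f(x)=\exp\{-g^+(x)-\rho(|x|)\}.$$

The function $\rho$ is concave and nondecreasing, with $\varepsilon=o(\rho)$ and $\rho(t)=o(t)$.

**Lemma 1.** *Let $X$ satisfy (1), and let $Y$ have density $\tilde f$ and satisfy (T1). If*

$$|\tilde f(x)-f(x)|\le\xi(|x|)f(x)+\bar f(x)$$

*for a nonincreasing function $\xi(t)\to0$, then $Y$ is a twin of $X$.*

*Proof.* The term $\xi f$ makes a vanishing relative contribution to (T2)–(T4), so we need only consider $\bar f$.

Let $B$ be a set as in (T2) or (T3), and put $c=\inf_Bg$, so that $c\to\infty$. Choose $x\in B$ with $g(x)\le c+1$. The set $B$ contains a closed cube containing $x$, of side $1$ in case (T2) and $\min(b_0,1)$ in case (T3). By (4),

$$\mathbb P(X\in B)\ge\exp[-c-O\{\varepsilon(c)\}]. \tag{5}$$

For each $y\in B$, the set $B$ contains $O_D(y)$ in case (T2), and $B_C(\min_{i\in C}y_i,\max_{i\notin C}y_i)$ in case (T3). Thus $g^+\ge c$ on $B$. Also $|y|\ge c/L$ on $B$, and $\rho(c/L)\ge\rho(c)/L$. Therefore

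$$\int_B\bar f\le e^{-c-\rho(c)/(2L)}\int_{\mathbb R_+^d}e^{-\rho(|y|)/2}\,dy=o\{\mathbb P(X\in B)\}.$$

For (T4), we have $g^+\ge t$ on $\{x_j=t\}$. The integral of $e^t\bar f$ over this hyperplane is thus at most that of $e^{-\rho(|x|)}$, which tends to zero. $\square$

**Remark 1.** On $\{x_j=t\}$ we have $e^t|\tilde f-f|\le\xi(t)e^tf+e^{-\rho(t)}$, and the last term decays faster than any power of $t$. So the twins we construct also inherit pointwise convergence of normalized conditional densities, for scale functions of at most polynomial growth.

The next lemma is the central step. Write $[z]$ for the unit mass at $z$, and $\|\cdot\|$ for the total variation norm. The building blocks are alternating sums over the vertices of a box, familiar as margin-preserving moves for contingency tables (Diaconis and Sturmfels, 1998). Our task is to control where they are placed.

**Lemma 2.** *Suppose that $G_A$ is orthant-convex for every nonempty $A\subsetneq D$. There is a constant $K$ such that, for each $m\in\mathbb N_0^d$, some finitely supported signed measure $\sigma_m$ on $\mathbb N_0^d$ has the following properties:*

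*(a) $\sigma_m$ and $[m]$ have the same $A$-margin for every $A\subsetneq D$;*

*(b) $\|\sigma_m\|\le K(2+|m|)^K$;*

*(c) every atom $z$ of $\sigma_m$ satisfies $g(z)\le g^+(m)+K\varepsilon(|m|)$ and $g(z)-g^+(z)\le2\varepsilon(|z|)$.*

*Proof.* List the proper subsets of $D$ in order of nondecreasing size. We match their margins one at a time, maintaining (b) and (c). At each of these finitely many steps we may enlarge $K\ge1$, independently of $m$. The margin on the empty set is the total mass, and is matched by $\sigma=[0]$.

Suppose that $\sigma$ matches all the sets preceding $A$, and let $\mu$ be the $A$-margin of $[m]-\sigma$. Then all proper margins of $\mu$ vanish. Put $c=g^+(m)+K\varepsilon(|m|)$, and note that $c=O(1+|m|)$. We have $g_A(m_A)\le g^+(m)$, and $g_A(z_A)\le g(z)\le c$ for every atom $z$ of $\sigma$. Hence $\mu$ is supported in $cG_A$.

For $y\in\mathbb Z^A$, let $M(y)=\mu\{w:w\le y\}$ and $y^*=y+(\tfrac12,\dots,\tfrac12)$. The orthants with vertex $y^*$ partition $\mathbb Z^A$. The union of two adjacent orthants leaves one coordinate unrestricted, and so has $\mu$-mass zero. Every one of these orthants therefore has mass $\pm M(y)$. If $y^*\notin cG_A$, one of them misses $cG_A$ and has mass zero. We conclude that

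$$M(y)\ne0\quad\Longrightarrow\quad y^*\in cG_A. \tag{6}$$

In particular, $M$ is supported on at most $(1+c)^d$ points of $\mathbb N_0^A$. Recovering $\mu$ from its distribution function by differencing gives

$$\mu=\sum_yM(y)\Delta_y,\qquad \Delta_y=\bigotimes_{i\in A}\big([y_i]-[y_i+1]\big).$$

For each $y$ with $M(y)\ne0$, choose a minimizer $x(y)$ of $g$ on the fibre $\{x:x_A=y^*\}$. Let $s(y)$ be the vector of integer parts of its coordinates outside $A$. Add to $\sigma$ the measure

$$\sum_yM(y)\,\Delta_y\otimes[s(y)]. \tag{7}$$

The $A$-margin of (7) is $\mu$. Any earlier set omits some $i\in A$, and summing over that coordinate annihilates each $\Delta_y$. So the new measure matches $A$ and all the earlier sets.

The norm of (7) is at most $2^d(1+c)^d(1+\|\sigma\|)$, which preserves (b). Each atom $z$ of (7) is within distance $1$ of some $x(y)$. This point lies in $Z$, and $g\{x(y)\}\le c$ by (6). Hence (4) gives $g(z)\le c+\varepsilon(c)$ and $g(z)-g^+(z)\le2\varepsilon(|z|)$. Since $\varepsilon(c)=O\{\varepsilon(|m|)\}$, property (c) is preserved. $\square$

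We can now prescribe the density freely on the region

$$W=\{x:\ |x|\ge T,\ g(x)-g^+(x)\ge2\rho(|x|)\}.$$

**Lemma 3.** *Assume (1) and the hypothesis of Lemma 2, and let $T$ be sufficiently large. For every measurable $h$ with $0\le h\le\bar f$, there is a twin whose density satisfies $\tilde f=h$ on $W$. Outside $W$ it satisfies $|\tilde f/f-1|\le1/2$, with $\tilde f/f\to1$ as $|x|\to\infty$.*

*Proof.* For large $T$, (4) gives $f\le\bar f$ on $W$. The function $\phi=(h-f)\mathbb 1_W$ therefore satisfies $|\phi|\le\bar f$. Define

$$\psi(z+u)=\sum_m\sigma_m(\{z\})\,\phi(m+u),\qquad z\in\mathbb N_0^d,\ u\in Q,$$

and put $\tilde f=f+\phi-\psi$.

By Lemma 2(b), $\sum_m\|\sigma_m\|\sup_{m+Q}\bar f<\infty$, so sums and integrals may be interchanged. For $A\subsetneq D$ and bounded measurable $q$, Lemma 2(a) gives

$$\int q(x_A)\psi(x)\,dx=\int_Q\sum_m\phi(m+u)\,q(m_A+u_A)\,du=\int q(x_A)\phi(x)\,dx.$$

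Thus $\tilde f$ has the same proper margins as $f$, and integrates to one.

If $\psi(z+u)\ne0$, then $z$ is an atom of some $\sigma_m$. Lemma 2(c) and (4) give $(g-g^+)(z+u)\le4\varepsilon(|z+u|)$. For large $T$ it follows that $\psi$ vanishes on $W$, so $\tilde f=h$ there.

It remains to compare $\psi$ with $f$. If $z$ is an atom of $\sigma_m$, then $|z|\le g(z)\le K'(1+|m|)$ for a constant $K'$. By Lemma 2 and (4),

$$f(z+u)\ge\exp[-g^+(m)-O\{\varepsilon(|m|)\}],$$

$$|\sigma_m(\{z\})\phi(m+u)|\le\exp[-g^+(m)-\rho(|m|)+O\{\varepsilon(|m|)\}],$$

with constants that do not depend on $T$ or $h$. Consequently,

$$\frac{|\psi(z+u)|}{f(z+u)}\le\sum_{m:\ |m|+1\ge\max(T,\,|z|/K')}\exp[-\rho(|m|)+O\{\varepsilon(|m|)\}].$$

This is a tail of a convergent series. It is at most $1/2$ for large $T$, and it tends to zero as $|z|\to\infty$. Hence $\tilde f\ge0$, and Lemma 1 applies. $\square$

### 3.3 Convergence of the sample clouds

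*Proof of Proposition 1.* We first show that, for any twin $Y$ from Lemma 3, the points outside $W$ fill out exactly $G^-$.

Let $U\supseteq G^-$ be open. By compactness, $\{g\le1+\zeta,\ g-g^+\le\zeta\}\subseteq U$ for some $\zeta\in(0,1)$. If $x\notin W$ and $g(x)\le(1+\zeta)t$, then

$$g(x)-g^+(x)\le\max\{LT,2\rho(2t)\}\le\zeta t$$

for large $t$, and so $x\in tU$. By (2),

$$n\mathbb P(Y\notin W\cup tU)\le2n\mathbb P\{g(X)>(1+\zeta)t\}\to0. \tag{8}$$

Next, an open set that meets $G^-$ contains a point $x\in Z$ with $0<g(x)<1$. By (4), the cube $tx+Q$ misses $W$ for large $t$. It then has probability $e^{-tg(x)+o(t)}$ under $Y$, so (C2) holds for $G^-$.

(i) Let $r(x)=\inf\{s>0:\operatorname{dist}(x,sF)\le1\}$, with $\inf\emptyset=\infty$. Apply Lemma 3 with $h=\min(\bar f,e^{-r})$.

An open set $U\supseteq F$ contains the $\zeta$-neighbourhood of $(1+\zeta)F$ for some $\zeta>0$. As $F$ is star-shaped, $r\ge(1+\zeta)t$ outside $tU$ for large $t$. Hence

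$$\mathbb P(Y\in W\setminus tU)\le(2t)^de^{-(1+\zeta)t}+\mathbb P(|Y|>2t)=o(1/n).$$

Together with (8), this proves (C1).

For (C2), take $x\in F\setminus G^-$ and $s\in(0,1)$. Then $x\notin Z$, so $tsx+Q\subseteq W$ for large $t$. On this cube $r\le st$ and $g^+\le st+o(t)$, so its probability is at least $e^{-st+o(t)}$. Since $s$ can be arbitrarily close to one, (C2) follows.

Now suppose that $F=\{\tilde g\le1\}$ for a gauge function $\tilde g$. Then $\tilde g\ge g^+$ everywhere and $\tilde g=g$ on $Z$. We have $r(x)=\tilde g(x)+o(|x|)$, so $-\log\tilde f=\tilde g+o(|x|)$ on $W$. As $|x|\to\infty$ outside $W$, the direction $x/|x|$ approaches $Z$, and so $-\log\tilde f=g+o(|x|)=\tilde g+o(|x|)$. Finally, $\log\tilde f$ is locally bounded, which gives (1).

(ii) Let $\Omega=\{g^+<\min(1,g)\}$. If $\Omega$ is empty, then $G^-=G^+=G$ and we take $Y=X$. Otherwise, let $P_1,P_2,\dots$ list the nonempty finite sets of rational points of $\Omega$, each appearing infinitely often. Since $0\notin\Omega$, we can choose integers $n_k\ge2$ such that $t_k=\log n_k$ satisfies

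$$t_k\ge kt_{k-1},\qquad t_k\min_{p\in P_k}|p|\ge2t_{k-1}.$$

Apply Lemma 3 with $h=\bar f$ on $\bigcup_k(t_kP_k+Q)$ and $h=0$ elsewhere.

Fix a set $P$ in the list, and consider the sample sizes $n_k$ for which $P_k=P$.

- Cubes with an index below $k$ lie in $\{|x|\le t_{k-1}+1\}$, which shrinks to the origin on division by $t_k$.
- Cubes with an index above $k$ lie in $\{|x|\ge2t_k\}$, which has probability at most $dn_k^{-2}$.
- For $p\in P$, the cube $t_kp+Q$ eventually lies in $W$. Its probability is then $e^{-t_kg^+(p)+o(t_k)}$, where $g^+(p)<1$.

With the first part of the proof, this gives (C1) and (C2) for $G^-\cup P$ along the subsequence. The closure of the open set $\Omega$ contains $G^+\setminus G^-$ and the origin. So every compact set between $G^-$ and $G^+$ is a Hausdorff limit of sets $G^-\cup P$, and a diagonal subsequence makes it a cluster set.

(iii) Let $F$ be a cluster set of a twin $Y$. Fix $x$, and let $R\ni x$ be a region over which one of the minima in (3) is taken, with $\min_Rg>0$. For small $\zeta>0$, define $R_\zeta$ according to the type of $R$:

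- replace $O_D(x)$ by $O_D\{(1-\zeta)x\}$;
- replace $B_C(a,b)$ by $B_C(a-\zeta,b+\zeta)$;
- replace a fibre by $\{y:|y_A-x_A|\le\zeta\}$.

These are closed neighbourhoods of $x$ which decrease to $R$ as $\zeta\downarrow0$. By (T1)–(T3),

$$\mathbb P(Y\in tR_\zeta)\sim\mathbb P(X\in tR_\zeta).$$

If $x\notin G^+$, we can choose $R$ and $\zeta$ with $\min_{R_\zeta}g>1$. Then $n\mathbb P(Y\in tR_\zeta)\to0$ by (2), so $x\notin F$.

For the second claim, take $x\in Z$ with $g(x)=1$, and choose $R$ with $\min_Rg=1$. Uniqueness of the minimizer gives $R\cap G=\{x\}$. By (2), $n\mathbb P(Y\in tR_\zeta)\to\infty$, so $F$ meets every $R_\zeta$ and hence meets $R$. If $F\subseteq G$, this forces $x\in F$. If $F$ is also star-shaped, it contains $G^-$. $\square$

### 3.4 When the limit set is determined

We now drop orthant-convexity and ask when the representations force a limit set.

**Proposition 2.** *Let $X$ satisfy (1) with a gauge function $g$ that has no flat piece. The following are equivalent:*

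*(a) every twin of $X$ has limit set $G$;*

*(b) every twin of $X$ has a limit set;*

*(c) $g^+=g$;*

*(d) either $d=2$ and $G$ meets every axis-parallel line in a possibly empty interval, or $d\ge3$ and $g$ is nondecreasing in each argument.*

The role of the dimension can be seen from (3). Apart from $\kappa_D$, each term there locally involves at most $\max(2,d-1)$ coordinates. When $d=2$, the coefficients $\tau_C(\delta)$ can thus describe an open part of the boundary of $G$. When $d\ge3$, only $\lambda$ can.

For sufficiency we use a variant of the theorem of Davis et al. (1988), which treats $\mathcal C=\{D\}$ with $g$ strictly increasing. The proof adapts the exposed-point argument of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998).

**Lemma 4.** *Let $g$ be a gauge function with no flat piece, and suppose that $g=\max_{C\in\mathcal C}\kappa_C$ for a family $\mathcal C$ of nonempty subsets of $D$. Let $Y$ have standard exponential margins and satisfy*

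$$-t^{-1}\log\mathbb P\{Y\in tO_C(x)\}\to\kappa_C(x) \tag{9}$$

*for all $C\in\mathcal C$ and all $x\in\mathbb R_+^d$ with $x_i>0$ for $i\notin C$. Then $Y$ has limit set $G$.*

*Proof.* Given $x$, choose $C$ with $\kappa_C(x)=g(x)$. Put $x_i'=(1-\zeta)x_i$ for $i\in C$ and $x_i'=x_i+\zeta$ otherwise. Then $O_C(x')$ is a neighbourhood of $x$, and $\kappa_C(x')\to g(x)$ as $\zeta\downarrow0$. A finite covering, together with $\mathbb P(|Y|>Kt)\le de^{-Kt}$, gives

$$\limsup_{t\to\infty}t^{-1}\log\mathbb P(Y\in tH)\le-\inf_Hg\qquad\text{for closed }H. \tag{10}$$

This proves (C1).

Call $x\in(0,\infty)^d$ *exposed* if it is the unique minimizer of $g$ on $O_C(x)$ for some $C\in\mathcal C$. If $U$ is open and contains such a point, then (9), and (10) with $H=O_C(x)\setminus U$, give $\mathbb P(Y\in tU)\ge e^{-tg(x)+o(t)}$. So (C2) follows once we show that exposed points are dense.

The finitely many closed sets $\{g=\kappa_C\}$ cover $\mathbb R_+^d$. Any nonempty open set therefore contains an open box $V\subseteq(0,\infty)^d$ on which $g=\kappa_C$ for one $C$. This means that

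$$g(y)\ge g(z)\qquad\text{for }z\in V,\ y\in O_C(z). \tag{11}$$

Let $v_i$ be the $i$th unit vector if $i\in C$, and its negative otherwise. Choose an open box $V'$ and $s_0>0$ with $V'+sv_i\subseteq V$ for all $i$ and $0\le s\le s_0$. For $0<s\le s_0$, the relatively closed set $\{x\in V':g(x+sv_i)=g(x)\}$ has empty interior, since otherwise (11) would give a flat piece.

By Baire's theorem, some $x\in V'$ has $g(x+sv_i)>g(x)$ for all $i$ and all rational $s\in(0,s_0]$. Any $y\in O_C(x)\setminus\{x\}$ lies in $O_C(x+sv_i)$ for some such $i$ and $s$. By (11), $g(y)>g(x)$, so $x$ is exposed. $\square$

*Proof of Proposition 2.* Clearly (a) implies (b).

*(b) implies (c).* Suppose that $g>g^+$ on an open box $V\subseteq(0,\infty)^d$. We claim that some box $\prod_i[a_i,b_i]\subseteq V$, with $a_i<b_i$, has distinct values of $g$ at all its vertices. Otherwise, two specified vertices would have equal values on an open set of parameters $(a,b)$, because finitely many closed sets would cover the parameter space. For some $i$, one of these vertices uses $a_i$ and the other uses $b_i$. Varying $a_i$ moves only the first, so $g$ would have a flat piece.

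Let $v$ be the vertex with the largest value. Choose $c<g(v)$ exceeding $g^+(v)$ and the values of $g$ at all other vertices. Give the vertices $w$ signs $s_w=\pm1$ that alternate along edges, with $s_v=1$. For a sequence with $t_1$ large and $t_{k+1}/t_k\to\infty$ sufficiently fast, put

$$\tilde f=f+\sum_ke^{-ct_k}\sum_ws_w\mathbb 1_{t_kw+Q}.$$

The cubes are disjoint, and the added terms cancel on integrating over any one coordinate. On $t_kv+Q$ the added term is positive and at most $\bar f$. On the other cubes its absolute value is at most $f/2$, and is $o(f)$ as $k\to\infty$. By Lemma 1, $\tilde f$ is the density of a twin $Y$.

Fix $r\in(c,g(v))$, and let $U$ be any ball about $v/r$ whose closure lies in $\{g>1\}\cap(0,\infty)^d$. Along $n=\lceil e^{rt_k}\rceil$, eventually

$$n\mathbb P(Y\in tU)\ge e^{(r-c)t_k}\to\infty.$$

Along $n=\lceil\exp\{(t_kt_{k+1})^{1/2}\}\rceil$, the set $tU$ eventually misses all the cubes, so $n\mathbb P(Y\in tU)\to0$. A limit set would have both to contain and to omit $v/r$, so none exists.

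*(c) is equivalent to (d).* Let $d\ge3$. We show that

$$g=\kappa_D\quad\text{on the interior of }Z. \tag{12}$$

If not, $Z\cap\{g>\kappa_D\}$ contains an open box on which the order of the coordinates is fixed. On a smaller box, $g$ equals a single one of the remaining terms in (3). That term depends on at most $d-1$ coordinates, giving a flat piece. This proves (12). Hence (c) is equivalent to $g=\kappa_D$, which says that $g$ is nondecreasing.

Let $d=2$. Then $g^+=\max(\kappa_D,\kappa_{\{1\}},\kappa_{\{2\}})$, and the fourth quadrant at any point of $\mathbb R_+^2$ contains the origin. So (c) says that $G$ is orthant-convex. If $x$ lies between two points of $G$ on an axis-parallel line, every closed quadrant at $x$ contains one of them. Thus (c) implies (d).

Conversely, under (d), each $x\notin G$ is the endpoint of a horizontal and a vertical half-line that both miss $G$. As $G$ is connected, it either misses the quadrant that they bound, or lies in its interior and misses the opposite quadrant. This gives (c).

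*(c) and (d) imply (a).* Apply Lemma 4 with $\mathcal C=\{D\}$ if $d\ge3$, and with $\mathcal C=\{D,\{1\},\{2\}\}$ if $d=2$. When $x_C=0$, both sides of (9) are zero in the limit. Otherwise (9) holds for $X$ by (2) and (5), and for its twins by (T2) and (T3). $\square$

**Corollary 1.** *Let $d\ge3$, and let $X$ satisfy (1) with a gauge function that has no flat piece. If $g(\alpha)=|\alpha|=1$ for some $\alpha\in(0,1]^d$, then $X$ has a twin with no limit set. If this holds with $\alpha=(1,\dots,1)$, as it does when all $d$ variables are asymptotically dependent, then $G^-$ has empty interior.*

*Proof.* Say $\alpha_j=1$. If $g$ were nondecreasing, then $x_j\le g(x)\le g(x_j\alpha)=x_j$ whenever $x\le x_j\alpha$, giving a flat piece. So Proposition 2 gives the first claim. If $g(1,\dots,1)=1$, then $\kappa_D(x)=|x|$. By (12), an interior point of $Z$ would again give a flat piece. $\square$

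## 4 Examples

### 4.1 Examples for $d=2$

When $d=2$, condition (9) involves only the coefficients of Section 2.2. For $C=D$ it specifies $\lambda$. For $C=\{1\}$ it specifies $\tau_1(x_2/x_1)$ when $x_2\le x_1$, and it follows from the exponential margins when $x_2>x_1$. The case $C=\{2\}$ is symmetric.

#### 4.1.1 Logistic and Gaussian gauge functions

The logistic gauge function

$$g_\theta(x)=\theta^{-1}\max(x_1,x_2)+(1-\theta^{-1})\min(x_1,x_2),\qquad 0<\theta<1,$$

is convex. The Gaussian gauge function with correlation in $[0,1)$ is convex in the coordinates $x_i^{1/2}$. Neither has a flat piece, so Lemma 4 applies. Any vector with exponential margins and the corresponding $\lambda$, $\tau_1$ and $\tau_2$ has the logistic or Gaussian limit set. For these models, the existence assumed by Simpson and Tawn (2024) is automatic.

#### 4.1.2 Asymmetric logistic gauge function

Let $X$ satisfy (1) with $g(x)=\min\{x_1+x_2,g_\theta(x)\}$. Then $G$ contains $(1,0)$, $(0,1)$ and $(1,1)$, so $g^+(x)=|x|$. The outer set is the unit square, and the inner set consists of the three segments from the origin to these corners. By Proposition 1, every compact star-shaped subset of the square containing the three corners is the limit set of a twin.

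### 4.2 Examples for $d\ge3$

#### 4.2.1 Inverted Clayton copula

For $\theta>0$, let $\mathbb P(X>x)=(\sum_ie^{\theta x_i}-d+1)^{-1/\theta}$. Differentiation gives $-\log f=g+O(1)$, with the convex gauge function

$$g(x)=|x|+\theta\sum_i(|x|-x_i).$$

The functions $g_A$ have the same form. Also $\kappa_D(x)=|x|$ and $\gamma_C(a,b)=a+\theta(d-|C|)(a-b)_+$. All the minimizers are unique, so every part of Proposition 1 applies.

Order the coordinates as $x_{(1)}\ge\dots\ge x_{(d)}$. The largest $g_A$ in (3) is obtained by omitting $x_{(2)}$. The only term that can exceed it is the $\gamma_C$ for which $C$ indexes $x_{(1)}$ alone. Hence

$$g(x)-g^+(x)=\theta\min\Big\{x_{(1)}-x_{(2)},\ \sum_{i\ge3}\big(x_{(2)}-x_{(i)}\big)\Big\}.$$

This vanishes identically when $d=2$. When $d\ge3$, the inner set lies in finitely many hyperplanes, and so some twin has a limit set of volume zero.

For $d=3$ and $\theta=1$, the formula $\operatorname{vol}(G)=\frac16\int e^{-g}$ gives $\operatorname{vol}(G)=1/6$, and likewise $\operatorname{vol}(G^+)=5/24$. Using the sets $G^-\cup rG^+$, $0\le r\le1$, we see that the volumes of limit sets of twins fill exactly the interval $[0,5/24]$.

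#### 4.2.2 Gaussian copula

Let $d\ge3$, and let $\Sigma\ne I$ be a positive definite correlation matrix with nonnegative entries. We show that the meta-Gaussian vector with exponential margins has a twin with no limit set. Every proper subvector of this twin has exactly a Gaussian copula.

For $x_i\ge1$, the normal score $\Phi^{-1}(1-e^{-x_i})$ is $(2x_i)^{1/2}+O(1)$. Hence

$$-\log f(x)=g(x)+O(|x|^{1/2})\quad\text{on }[1,\infty)^d,\qquad g(x)=(x^{1/2})^\top\Sigma^{-1}x^{1/2}.$$

This gauge function is analytic on $(0,\infty)^d$ and has no flat piece. Choose a column $j$ of $\Sigma$ with a positive off-diagonal entry. Then $g$ equals $1$ at $(\Sigma_{ij}^2)_{i\in D}$, but equals $(\Sigma^{-1})_{jj}>1$ at the $j$th unit vector. So $g$ is not nondecreasing, and $g^+\ne g$ by (12).

Assumption (1) fails near the coordinate hyperplanes. However, the construction in the proof that (b) implies (c) changes $f$ only on $[2,\infty)^d$ when $t_1$ is large, and it needs the density bound in (4) only on $[1,\infty)^d$. To check this in Lemma 1, note that the sets $B_C(a,b)$ with $b<2$ are unaffected. For all the other sets, (5) follows from a unit cube in $B\cap[1,\infty)^d$ lying within distance $2$ of $x$. The construction therefore applies unchanged.

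#### 4.2.3 Projections that are not orthant-convex

The convexity hypothesis in Proposition 1 cannot be omitted. Let $d=3$ and

$$S=\{(1,1,1),\ (0.7,0,0.3),\ (0.7,0.3,0.5)\},\qquad g(x)=\min_{s\in S,\ r\ge0}\{r+\Lambda|x-rs|\}.$$

For $\Lambda\ge1$ this is a gauge function, and $G$ lies within distance $1/\Lambda$ of the three segments $[0,s]$, which it contains. These segments miss both of the closed octants

$$H=\{x_1\ge0.6,\ x_2\ge0.2,\ x_3\le0.4\},\qquad H'=\{x_1\le0.6,\ x_2\le0.2,\ x_3\ge0.4\}.$$

So $G$ also misses them when $\Lambda$ is large. Let $X$ satisfy (1) with this $g$.

The point $p=(0.7,0.3,0.3)$ is interior to $H$. It belongs to $G^+$, because each region used in (3) at $p$ contains either a point of $S$ or the point $(0.3,0.3,0.3)$.

Now let $I_1,I_2,I_3$ be the indicators that the three coordinates exceed $0.6t$, $0.2t$ and $0.4t$, respectively. Then

$$I_1I_2(1-I_3)+(1-I_1)(1-I_2)I_3=I_1I_2+I_3-I_1I_3-I_2I_3.$$

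The probability of $t(H\cup H')$ is thus fixed by the bivariate margins, and by (2) it is $o(1/n)$ for every twin. No cluster set of a twin contains $p$, so parts (i) and (ii) of Proposition 1 both fail for $F=G^+$.

## 5 Discussion

The links of Nolde and Wadsworth (2022) can be reversed only to a limited extent. Under (1) and in the absence of flat pieces, Proposition 2 says exactly when the representations force a limit set, and shows that the familiar bivariate examples are a poor guide to higher dimensions. When the projections of $G$ are orthant-convex, Proposition 1 shows that no further argument based on these representations and the lower-dimensional laws can exclude a point of $G^+$, or guarantee a point outside $G^-$.

For inference, this means that diagnostics based on joint exceedances, conditional extremes or subvectors cannot, even asymptotically, confirm the part of such a limit set that lies off the contact cone. That part must be learned from observations in the corresponding directions, or supplied by structural assumptions such as the graphical factorizations of Papastathopoulos and Wadsworth (2026).

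Several cases remain open. Proposition 2 does not cover gauge functions with flat pieces. Proposition 1 does not classify limit sets that extend beyond $G$ whilst omitting part of $G^-$. Finally, Section 4.2.3 shows that without orthant-convexity the marginal laws can restrict the limit set in ways that (3) does not record, and we do not know the sharp outer set in that case.
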